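# A golden ratio barrier for second-order methods near a manifold of infeasible stationary points

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Armand and Tran showed that their mixed barrier-augmented Lagrangian method can converge to a nondegenerate infeasible stationary point with any order below two, using one evaluation per iteration. We determine how much of this rate survives when the minimizers of the constraint violation form a Morse–Bott manifold. The penalty trajectory then ends at a point that minimizes the barrier objective on the manifold. We assume that the data are of class $C^6$, that this minimizer is nondegenerate and is not a critical point of the barrier objective, and that the bounds are inactive there. We give a local algorithm that converges to it with Q-order $(1+\sqrt5)/2$, using one evaluation of the functions and their first two derivatives per iteration. Conversely, for each larger order and in sufficiently high dimension, every deterministic method using such evaluations fails to attain that order on some analytic problem with a single constraint. This holds for the R-order and with unlimited memory.

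**KEYWORDS**

infeasibility detection, least constraint violation, nonisolated stationary points, order of convergence, oracle lower bound

## 1. Introduction

When a nonlinear optimization problem has no feasible point, a solver is expected to return a minimizer of the constraint violation. Often there are many, because the conflicting constraints leave some degrees of freedom untouched. It is then natural to ask for one with the best objective value. This is the point that a penalty trajectory selects as the weight of the objective goes to zero. We ask how fast it can be computed.

Fast local convergence on infeasible problems was established for SQP methods by Byrd et al. [8] and Burke et al. [7], and for interior point methods by Armand and Tran [3] and Dai et al. [10]. These analyses use second-order conditions that make the infeasible stationary point isolated. Optimization over the set of least infeasible points was studied by Chiche and Gilbert [9], Dai and Zhang [11] and Andrews et al. [1]. It is an instance of simple bilevel optimization. For a convex class of such problems, whose lower-level solution set is convex, Bai et al. [4] recently obtained a quadratically convergent Newton method. Near a possibly curved Morse–Bott manifold of minimizers, regularized Newton methods converge quadratically to *some* minimizer, see Rebjock and Boumal [15].

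Our starting point is [3, Theorem 4.10]. There the objective is weighted by a feasibility parameter $\rho_k$, which may be reduced with any order below two. The error is $\Theta(\rho_k)$, and eventually no inner iteration is needed. The theorem assumes second-order sufficiency for the feasibility problem, which is restrictive. For example, some test problems of [3] are built by appending $c_1^2+1=0$ to a feasible problem, and then all originally feasible points minimize the violation.

We replace that assumption by the Morse–Bott condition, together with nondegeneracy of the selected point. The data are smooth and the bounds inactive. The trajectory remains smooth, and a one-parameter family of regular equations still describes it. Nevertheless, the best order that can be guaranteed independently of the dimension drops to exactly
$$\varphi=(1+\sqrt5)/2 .$$

- Theorem 3.1 and Corollary 3.2 give a local algorithm with error $\Theta(\rho_k)$, one second-order evaluation per iteration, and Q-order $\varphi$.
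- Theorem 4.6 shows that, for each $p>\varphi$, no deterministic method using second-order evaluations guarantees R-order $p$ once the dimension and codimension of the manifold are large enough.

The lower bound concerns convergence to the selected point, not the easier task of approaching the manifold. To our knowledge, no barrier below two was known for this problem.

Several ingredients are classical. Extrapolation along a penalty trajectory is due to Fiacco and McCormick [12]. Removing the ill-conditioning of a penalty function by a multiplier variable is standard, see Gould [13]. Bounding the order of methods with memory by perturbations that vanish at earlier iterates goes back to Brent et al. [6], see also [5]. Hiding information in new orthogonal directions is the resisting oracle technique [2, 14]. The new elements are the extrapolation rule of Algorithm 1, the pair of perturbations in Section 4.2, and the estimate of Section 4.3, which allows arbitrarily clustered evaluation points.

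Section 2 presents the assumptions and the algorithm. Section 3 analyses its convergence, and Section 4 proves the lower bound.

### Notation

Norms of vectors are Euclidean, $[x]_i$ is the $i$th component of $x$, and $r^+=\max\{r,0\}$. The subscripts $u,v,y$ denote partial derivatives. An *evaluation* at $x$ returns the values, gradients and Hessians of the objective and of all constraints at $x$. A sequence converging to $x^*$ has *Q-order* $p$ if $\|x_{k+1}-x^*\|=\mathrm O(\|x_k-x^*\|^p)$. It has *R-order* $p$ if $\|x_k-x^*\|\le\exp(-tp^k)$ for some $t>0$ and all large $k$. For $p>1$, the first property implies the second.

## 2. Algorithm

We study the problem
$$\text{minimize } f(x)\quad\text{subject to } c(x)=0,\ x\ge0, \tag{1}$$
with $x\in\mathbb R^n$ and $c(x)\in\mathbb R^m$. Fix $\mu\ge0$ and set
$$V(x)=\tfrac12\|c(x)\|^2,\qquad b(x)=f(x)-\mu\sum_i\log[x]_i .$$
After eliminating the dual variables and rescaling $\rho$, the trajectory of [3, Section 4] is given by
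$$\rho\nabla b(x)+\nabla V(x)=0. \tag{2}$$
The case $\mu=0$ corresponds to minimizing $f$ itself over the least infeasible points.

**Assumption 1.** *The functions $f$ and $c$ are $C^6$ near a point $x^*>0$, at which $c(x^*)\ne0$ and $\nabla V(x^*)=0$.*

**Assumption 2.** *There is a splitting $x=(u,v)$ such that $V_{vv}(x^*)$ is positive definite and, near $x^*$, $V_v(x)=0$ implies $V_u(x)=0$.*

This is the Morse–Bott condition: near $x^*$ the minimizers of $V$ form a manifold whose tangent space is the kernel of $\nabla^2V$. The variables of any largest nonsingular principal submatrix of $\nabla^2V(x^*)$ can serve as $v$. We regard the splitting as known.

By the inverse function theorem, $u$ and $y=V_v(x)$ are local coordinates. In these coordinates write $v=\Psi(u,y)$ and $V_u=B(u,y)$. The maps $\Psi$ and $B$ are $C^5$, and
$$B(u,0)=0,\qquad \Psi'=V_{vv}^{-1}\,(-V_{vu},\ I),\qquad B_y=-\Psi_u^\top. \tag{3}$$
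The manifold of minimizers is the graph of $\psi=\Psi(\cdot,0)$.

**Assumption 3.** *The reduced function $u\mapsto b(u,\psi(u))$ has zero gradient and positive definite Hessian at $u^*$, and $\nabla b(x^*)\neq0$.*

Equation (2) is singular at $\rho=0$, so we substitute $y=\rho\lambda$. For $\zeta=(u,\lambda,\rho)$ define
$$X(\zeta)=(u,\Psi(u,\rho\lambda)),\qquad H(\zeta)=\nabla b(X(\zeta))+\Big(\int_0^1B_y(u,t\rho\lambda)\lambda\,dt,\ \lambda\Big).$$
For $\rho\ne0$ we have
$$H=\nabla b(X)+\nabla V(X)/\rho. \tag{4}$$
Put $\lambda^*=-b_v(x^*)$ and $\zeta^*=(u^*,\lambda^*,0)$. Let $J$ be the Jacobian of $H$ with respect to $(u,\lambda)$.

**Lemma 2.1.** *Under Assumptions 1–3, $H$ is $C^4$ near $\zeta^*$ and is affine in $\lambda$ when $\rho=0$. Moreover, $H(\zeta^*)=0$, $J(\zeta^*)$ is nonsingular and $\lambda^*\ne0$.*

*Proof.* The smoothness follows from that of $\Psi$ and $B$. By (3), the two blocks of $H(u,\lambda,0)$ are $b_u-\psi'(u)^\top\lambda$ and $b_v+\lambda$, evaluated at $(u,\psi(u))$. Adding $\psi'(u)^\top$ times the second block to the first gives the gradient of the reduced function. Hence $H(\zeta^*)=0$, and $J(\zeta^*)$ is row equivalent to a block triangular matrix whose diagonal blocks are the reduced Hessian and $I$. Finally, $\lambda^*=0$ would give $\nabla b(x^*)=0$. $\square$

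In particular, $H=0$ defines a $C^4$ trajectory of solutions of (2) that ends at $x^*$. Define
$$\Pi(\zeta)=\big(H(\zeta),\Psi(u,\rho\lambda)\big),\qquad \Gamma(\zeta)=\big(J(\zeta),\Psi'(u,\rho\lambda)\big).$$
Given $x_k=(u_k,v_k)$ and $\rho_k>0$, let $\lambda_k=V_v(x_k)/\rho_k$ and $\zeta_k=(u_k,\lambda_k,\rho_k)$. Then $X(\zeta_k)=x_k$. By (3) and (4), one evaluation at $x_k$ determines $\Pi(\zeta_k)$, $\Pi'(\zeta_k)$ and $\Gamma(\zeta_k)$.

The algorithm takes a starting point $x^s=(u^s,v^s)$ and a decreasing positive sequence $\{\rho_k\}$. It evaluates at $x^s$ and then at
$$x_i=\big(u^s,\ v^s-\rho_iV_{vv}(x^s)^{-1}b_v(x^s)\big),\qquad i=0,1. \tag{5}$$

**Algorithm 1** ($k$th iteration, $k\ge1$)

1. Let $\rho\mapsto\zeta(\rho)$ be the affine map with $\zeta(\rho_{k-1})=\zeta_{k-1}$ and $\zeta(\rho_k)=\zeta_k$. Write $\zeta(0)=(\bar u_k,\bar\lambda_k,0)$.
2. Let $(\bar H,\bar\Psi)$ be the value at $0$ of the cubic Hermite interpolant of $\Pi\circ\zeta$ at $\rho_{k-1},\rho_k$. Let $(\bar J,\bar Y)$ be the value at $0$ of the affine interpolant of $\Gamma\circ\zeta$ at the same nodes.
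3. Set $(\hat u,\hat\lambda)=(\bar u_k,\bar\lambda_k)-\bar J^{-1}\bar H$.
4. Set
$$u_{k+1}=\hat u+\frac{\rho_{k+1}}{\rho_k}(u_k-\hat u),\qquad v_{k+1}=\bar\Psi+\bar Y\begin{pmatrix}u_{k+1}-\bar u_k\\ \rho_{k+1}\hat\lambda\end{pmatrix},$$
and evaluate at $x_{k+1}=(u_{k+1},v_{k+1})$.

Steps 1 and 2 simulate an evaluation at $\rho=0$, where $J$ would involve third derivatives of $c$. Step 3 is a Newton step there. Step 4 places $u_{k+1}$ so that the *next* simulated evaluation occurs at $\hat u$, that is, $\bar u_{k+1}=\hat u$.

## 3. Local convergence analysis

**Theorem 3.1.** *Under Assumptions 1–3, there exist $C_1\ge1$ and $\bar\rho>0$ with the following property. If*
$$\rho_0\le\bar\rho,\qquad \sum_{k\ge0}\frac{\rho_{k+1}}{\rho_k}\le\frac14,\qquad \rho_{k+1}\ge C_1\rho_k\rho_{k-1}\ \ (k\ge1),\qquad \|x^s-x^*\|\le\rho_1^2,$$
*then Algorithm 1 is well defined and $\|x_k-x^*\|=\Theta(\rho_k)$.*

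*Proof.* Let $s_k=(u_k-\bar u_k)/\rho_k$ be the slope of the $u$-component of the line in Step 1. For a constant $E$ to be chosen, we prove by induction on $k\ge1$ that
$$\|\bar u_k-u^*\|\le\rho_{k+1},\qquad \|s_k\|\le2\sum_{j=1}^{k-1}\frac{\rho_{j+1}}{\rho_j},\qquad \|\lambda_j-\lambda^*\|\le E\rho_j\quad(j\le k). \tag{6}$$
Constants in $\mathrm O(\cdot)$ depend only on the problem. Those in $\mathrm O_E(\cdot)$ may also depend on $E$. We choose $E$ first, and then $C_1$ and $\bar\rho$.

For $k=1$ we have $\bar u_1=u^s$, $s_1=0$ and $\rho_1^2\le\rho_2$. A Taylor expansion in (5) gives $V_v(x_i)=\rho_i\lambda^*+\mathrm O(\rho_i^2)$ for $i=0,1$. So (6) holds if $E$ is large.

Assume (6). The line in Step 1 has speed $\mathrm O_E(1)$, and $\|\bar\lambda_k-\lambda^*\|\le3E\rho_k$. For $0\le\rho\le\rho_{k-1}$ it stays within $\mathrm O_E(\bar\rho)$ of $\zeta^*$. The two interpolation errors are therefore $\mathrm O_E(\rho_k^2\rho_{k-1}^2)$ and $\mathrm O_E(\rho_k\rho_{k-1})$. For $C_1$ large this gives
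$$\|(\bar H,\bar\Psi)-\Pi(\zeta(0))\|\le\rho_{k+1}^2,\qquad \|(\bar J,\bar Y)-\Gamma(\zeta(0))\|\le\rho_{k+1}. \tag{7}$$
By Lemma 2.1, $\bar J^{-1}$ exists and is $\mathrm O(1)$ if $\bar\rho$ is small.

Let $d=(d^u,d^\lambda)=(\bar u_k-u^*,\bar\lambda_k-\lambda^*)$. Since $H(u,\lambda,0)$ is affine in $\lambda$ and $H(\zeta^*)=0$,
$$J(\zeta(0))d-H(\zeta(0))=\mathrm O(\|d^u\|\,\|d\|)=\mathrm O_E(\rho_{k+1}\rho_k).$$
Together with (7), this shows that the error of $(\hat u,\hat\lambda)$, which equals $\bar J^{-1}(\bar Jd-\bar H)$, is $\mathrm O_E(\rho_{k+1}\rho_k)$. For $C_1$ large we obtain
$$\|(\hat u,\hat\lambda)-(u^*,\lambda^*)\|\le\rho_{k+2}. \tag{8}$$
Step 4 gives $\bar u_{k+1}=\hat u$ and $s_{k+1}=s_k+(\bar u_k-\hat u)/\rho_k$. Since $\|\bar u_k-\hat u\|\le2\rho_{k+1}$, the first two bounds in (6) hold for $k+1$.

It follows that $\|u_{k+1}-\bar u_k\|\le3\rho_{k+1}$. By (7) and Taylor's formula at $(\bar u_k,0)$,
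$$v_{k+1}=\Psi(u_{k+1},\rho_{k+1}\hat\lambda)+\mathrm O(\rho_{k+1}^2).$$
Thus $V_v(x_{k+1})=\rho_{k+1}\hat\lambda+\mathrm O(\rho_{k+1}^2)$, and (8) gives $\lambda_{k+1}-\lambda^*=\mathrm O(\rho_{k+1})$. This constant does not depend on $E$, so the induction closes for $E$ large.

Finally, (6) gives $u_k-u^*=\mathrm O(\rho_k)$ and, because $\lambda^*\neq0$, $\|V_v(x_k)\|=\Theta(\rho_k)$. The conclusion follows since $(u,V_v)$ are local coordinates. $\square$

The residual $r(x)=\|V_v\|+\|b_u-V_{uv}V_{vv}^{-1}b_v\|$ is available from one evaluation. Its second term is the norm of the reduced gradient up to $\mathrm O(\|V_v\|)$. Hence $r(x)=\Theta(\|x-x^*\|)$ near $x^*$.

**Corollary 3.2.** *Let Assumptions 1–3 hold.*

*(i) If $\rho_0$ is small enough and $\rho_{k+1}=C_1\rho_k^\varphi$, then Algorithm 1 converges to $x^*$ with Q-order $\varphi$ from every $x^s$ near $x^*$.*

*(ii) If $1<p<\varphi$, $\rho_0=r(x^s)^{1/4}$ and $\rho_{k+1}=\rho_k^p$, then it converges with Q-order $p$ from every $x^s\ne x^*$ near $x^*$.*

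*Proof.* The ratio $\rho_{k+1}/(\rho_k\rho_{k-1})$ equals $C_1^\varphi$ in case (i). In case (ii) it equals $\rho_{k-1}^{p^2-p-1}$, where $p^2-p-1<0$, and $\rho_1^2=r(x^s)^{p/2}\ge\|x^s-x^*\|$ near $x^*$. So Theorem 3.1 applies in both cases. $\square$

## 4. Lower bound

Let $\Omega$ be the open unit ball centred at $(2,\dots,2)$, on which the bounds are inactive. A *method* generates points $x_1,x_2,\ldots\in\Omega$, each an arbitrary function of the evaluations at the preceding ones. The starting point and any parameters are part of the method. From now on $(u,v)$ are measured from the centre of $\Omega$.

### 4.1. A family of problems and basic results

Let $\mathcal A$ be the algebra of bounded holomorphic functions of $z=(u,y)$ on the complex ball $\|z\|<10$ that are real at real points. We give it the supremum norm. Let $\mathcal B$ be the real ball $\|z\|\le2$. By Cauchy's estimates, the derivatives of orders one to three of $F\in\mathcal A$ have norm at most $\|F\|/8$ on $\mathcal B$, in every dimension. We write $\partial F$ for the derivative with respect to $[y]_1$.

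For $h\in\mathcal A$ with $\|h\|\le1/2$ and $h(u,0)\equiv0$, define on $\Omega$
$$W(u,v)=\max_{\|y\|\le3/2}\Big\{y^\top v-\tfrac12\|y\|^2+h(u,y)\Big\},\qquad c=\sqrt{1+2W},\qquad b=\tfrac12\|u\|^2+[v]_1. \tag{9}$$
The objective $f$ is determined by $b$ and $\mu$, and does not depend on $h$. The maximized function is strongly concave in $y$. Its maximizer is the unique solution of
$$y-h_y(u,y)-v=0. \tag{10}$$
We call $z=(u,y)$ the *image* of $x$. By (10), the images of two points satisfy $\|x-x'\|\ge\frac{15}{16}\|z-z'\|$, and distinct points have distinct images. The evaluation at $x$ is determined by $z$ and the derivatives of $h$ of order at most two at $z$.

The function $W$ is analytic and nonnegative, and it vanishes exactly when $y=0$. We have $V=\frac12+W$, $\nabla V=(h_u,y)$ and $V_{vv}=(I-h_{yy})^{-1}$. So $\psi(u)=-h_y(u,0)$, and the reduced function $\frac12\|u\|^2-\partial h(u,0)$ is strongly convex. Its minimizer $u^*$ solves
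$$u-\nabla_u\partial h(u,0)=0. \tag{11}$$
Assumptions 1–3 hold at $x^*=(u^*,\psi(u^*))$, which is the unique minimizer of $b$ among the minimizers of $V$. We call its image $z^*=(u^*,0)$ the *target*.

In both (10) and (11), the Jacobian with respect to the unknown is within $1/16$ of the identity. The next lemma moves the solution of such an equation away from a hyperplane.

**Lemma 4.1.** *Let $\Phi$ and $\tilde\Phi=\Phi-s\nabla(Lg)$ have zeros $t$ and $\tilde t$ in a ball on which $\|\tilde\Phi'-I\|\le1/16$. Suppose that $L$ is a linear form of norm one, $\|\nabla g\|\le1$ and $0<s\le1/4$. If $|L(t)|<s|g(t)|/4$, then*
$$\|\tilde t-t\|\le2s|g(t)|\qquad\text{and}\qquad|L(\tilde t)|\ge s|g(t)|/4 .$$

*Proof.* We have $\tilde\Phi(t)=-sg(t)(\nabla L+r)$ with $\|r\|\le1/16$. The mean of $\tilde\Phi'$ on $[t,\tilde t]$ has an inverse within $1/15$ of $I$. Hence $\tilde t-t=sg(t)(\nabla L+r')$ with $\|r'\|\le1/2$, which gives both bounds. $\square$

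For a finite set $S\subset\mathcal B$, let $\mathcal I_S$ be the ideal of functions in $\mathcal A$ that vanish on $S$. Let $\mathcal J_S$ consist of those that also vanish on $\{y=0\}$. Define
$$\Delta_S(z)=\max_{F\in\mathcal I_S,\ \|F\|\le1}|F(z)|,\qquad \alpha_S(z)=\max_{P\in\mathcal J_S,\ \|P\|\le1}|\partial P(z)|,\qquad A_S=\Delta_S\,\alpha_S .$$
The maxima exist by Montel's theorem, and we call maximizers *extremal at $z$*. On $\mathcal B$, the functions $\Delta_S$ and $\alpha_S$ are $1$-Lipschitz, at most one, and nonincreasing in $S$. We have $\Delta_S>0$ off $S$. Taking $P=[y]_1F/10$ shows that
$$\alpha_S(u,0)\ge\Delta_S(u,0)/10. \tag{12}$$

Given a target $z^*$, let $\mathcal Q$ be the ideal of functions $Q\in\mathcal A$ with $Q(u,0)\equiv0$ and $\partial Q(z^*)=0$. For distinct points $z_1,z_2,\ldots\in\mathcal B$, a subscript $k$ on $\mathcal I,\mathcal J,\Delta,\alpha,A$ refers to $S_k=\{z_1,\dots,z_k\}$. For $\Lambda\ge1$, the points form a *$\Lambda$-chain* for $z^*$ if, for each $k\geq1$,
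$$\Delta_k(z^*)\ge e^{-\Lambda}A_{k-1}(z^*), \tag{13}$$
$$|K(z_k)|\ge e^{-\Lambda}\Delta_{k-1}(z_k)^2\quad\text{for some } K\in\mathcal I_{k-1}\cap\mathcal Q \text{ with } \|K\|\le1. \tag{14}$$

### 4.2. A resisting oracle

Suppose that $u$ and $v$ each have more than $N$ components. We build $h$ in *rounds*, each of which answers $N$ requests for an evaluation. A round starts from the current $h$, with target $z^\circ$, and a pair $(\omega,\varepsilon)$ such that

- $\omega\in\mathcal A$, $\|\omega\|\le1$, and $\omega$ vanishes at the images of all points evaluated so far;
- $0<\varepsilon\le4^{-N}/100$ and $|\omega(z^\circ)|\ge\varepsilon$.

Initially $h=0$, $\omega=1$ and $\varepsilon=4^{-N}/100$.

Put $r_i=4^{-i}\varepsilon$ and $\eta=\varepsilon^{6N+7}$. Some of the images requested during the round will be called its *nodes* $z_1,z_2,\dots$. Let $z$ be the current image of the $i$th request.

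If $z$ is already a node, nothing is changed. Otherwise, if $\|z-z^\circ\|>r_i$, we multiply $\omega$ by the affine function
$$w\mapsto (z-z^\circ)^\top(z-w)/(12\|z-z^\circ\|).$$
In the remaining case the request gives a new node, say the $k$th, and we perform two operations with $s=\eta^{2k}$.

**(a) Moving the target.** Choose a unit vector $\tau$ orthogonal to the $u$-components of the request and of $z_1,\dots,z_{k-1}$. Let $F\in\mathcal I_{k-1}$ and $P\in\mathcal J_{k-1}$ be extremal at the current target. Adding $s(\tau^\top u)\,\omega^3FP$ to $h$ changes (11) as in Lemma 4.1, with $L=\tau^\top u$ and $g(u)=(\omega^3F\partial P)(u,0)$. We add this term if the hypothesis $|L(t)|<s|g(t)|/4$ of that lemma holds.

**(b) Moving the image.** Choose a unit vector $\nu$ with $[\nu]_1=0$, orthogonal to the $y$-components of $z_1,\dots,z_{k-1}$. Let $\tilde z$ be the image of the request after (a), and let $\tilde F\in\mathcal I_{k-1}$ be extremal at $\tilde z$. Adding $s(\nu^\top y)\,\omega^3\tilde F^2$ to $h$ leaves (11) unchanged. It changes (10) as in Lemma 4.1, with $L=\nu^\top y$ and $g=\omega^3\tilde F^2$. Again we add this term if the hypothesis of the lemma holds. The resulting image is $z_k$.

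In every case the request is then answered using the current $h$. At the end of a round with $\kappa$ nodes, we take $F\in\mathcal I_\kappa$ extremal at the current target and set
$$\omega^+=\omega F,\qquad \varepsilon^+=\eta^{2\kappa+2}A_\kappa(\text{current target}).$$

**Lemma 4.2.** *Any infinite succession of rounds is well defined. The functions $h$ converge to a limit that is consistent with all the answers. Let $z^*$ be its target. For each round, put $\Lambda=(2N+2)(6N+7)\log(1/\varepsilon)$. Then:*

*(i) the nodes of the round form a $\Lambda$-chain for $z^*$;*

*(ii) $\varepsilon^+\ge\frac12e^{-\Lambda}A_\kappa(z^*)$;*

*(iii) every point $x$ evaluated before the round satisfies $\|x-x^*\|\ge\varepsilon$.*

*Proof.* Each added term vanishes on $\{y=0\}$. It has three factors vanishing at each earlier node of the round, and the factor $\omega^3$ vanishes to third order at all other earlier images. So earlier images and answers are preserved. The terms added in one round have total norm at most $40\eta^2\le\varepsilon^2$. They move the target, and the image of a pending request, by at most $\varepsilon^2\le r_{N+1}$.

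Consider the ball of radius $2r_i$ about $z^\circ$ at the $i$th request, where $i=N+1$ stands for the end of the round. On this ball the initial $\omega$ has modulus at least $\varepsilon/2$. A factor introduced at a request $j<i$ has norm at most one, and on this ball it has modulus at least $r_j/24\ge\varepsilon^2$. Hence $|\omega|\ge\varepsilon^{2N+2}$ there, and $|\omega|^3\ge100\eta$ at the points used in (a) and (b).

Let $A$ be the value of $A_{k-1}$ at the target just before the $k$th operation (a). By Lemma 4.1, this operation moves the target by at most $2\eta^{2k}A$. Afterwards, whether or not the term was added, the target satisfies
$$|\tau^\top u|\ge25\eta^{2k+1}A. \tag{15}$$
Since $\tau^\top u\in\mathcal I_k$, induction and (12) give $\varepsilon^+>0$. Also $|\omega^+|\ge\varepsilon^+$ at the current target, so the next round can start. As $\varepsilon^+\le\varepsilon^2$, the added terms are summable and $\|h\|\le1/2$ throughout. All later rounds together move the target by at most $\varepsilon^+$.

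Count the effect of all later rounds as a single move of index $\kappa+1$. For $l>j$, the move of index $l$ has length at most $2\eta^{2l}A_j\le2\eta^{2l}\min\{\Delta_j,\alpha_j\}$, evaluated at its origin. By the Lipschitz property, the value of $A_j$ at the target changes by a factor of at most two over all these moves. This proves (ii).

It also shows that the moves of index $l>k$ have total length at most $8\eta^{2k+2}A$. So (15) gives, at the final target,
$$\Delta_k(z^*)\ge|\tau^\top u^*|/10\ge2\eta^{2k+1}A\ge\eta^{2k+1}A_{k-1}(z^*).$$
This implies (13), because $e^{-\Lambda}=\eta^{2N+2}$.

Similarly, after (b) we have $|\nu^\top y|\ge25\eta^{2k+1}\Delta_{k-1}(\tilde z)^2$ at $z_k$, and $\|z_k-\tilde z\|\le2\eta^{2k}\Delta_{k-1}(\tilde z)^2$. Thus $\Delta_{k-1}(z_k)\le2\Delta_{k-1}(\tilde z)$, and $K=\nu^\top y/10$ satisfies (14).

Finally, the initial $\omega$ of the round is $\frac18$-Lipschitz on $\mathcal B$, and $\|z^*-z^\circ\|\le\varepsilon$. Its zeros in $\mathcal B$ are therefore at distance at least $7\varepsilon$ from $z^*$, which gives (iii). $\square$

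### 4.3. Decay along a chain

We now show that $\log(1/A_k(z^*))$ grows along a chain with rate at most $\varphi$. The idea is that, by (14), the node $z_{k+1}$ can reduce $A_k(z^*)$ by no more than a factor of about $\Delta_k(z_{k+1})$. If the node is very close to the target, (13) bounds this factor below by about $A_{k-1}(z^*)$, and a Fibonacci recursion results. However, $\Delta_k(z_{k+1})$ can be much smaller, for instance when a method takes finite differences. Most of the work concerns such nodes.

To remove constants we consider a sequence of configurations indexed by $j$, possibly in different dimensions, with scales $\Xi_j\to\infty$. We suppress the index $j$. A *function* now means a sequence in $\mathcal A$ with bounded norms. For a bounded real sequence $t$, put
$$\operatorname{val}t=\lim_j\frac{\log(1/|t_j|)}{\Xi_j}\in[0,\infty],$$
where the limit is taken along a fixed free ultrafilter. Valuations add under products. The valuation of a sum of two terms is at least the smaller of their valuations, with equality if these differ. Define
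$$\delta_S(z)=\operatorname{val}\Delta_S(z),\qquad D_S=\delta_S(z^*),\qquad a_S=\operatorname{val}\alpha_S(z^*),\qquad T_S=D_S+a_S,$$
and, for $z=(u,y)$,
$$e(z)=\operatorname{val}\|z-z^*\|,\qquad R(z)=\operatorname{val}\|y\|\ge e(z),\qquad q(z)=\operatorname{val}\max_{Q\in\mathcal Q,\ \|Q\|\le1}|Q(z)|.$$

Let $\ell_z$ be an affine function with unit gradient such that $\ell_z(z)=0$ and $\ell_z(z^*)=\|z-z^*\|$. It has valuation $e(z)$ at every $z'$ with $e(z')>e(z)$.

We call $\gamma\in[0,\infty]$ a *cost* of $z\notin S$ over $S$ if some function $K\in\mathcal I_S\cap\mathcal Q$ satisfies $\operatorname{val}(K(z)/\Delta_S(z))\le\gamma$. The number $q(z)$ is a cost over every $S$: multiply a maximizer in its definition by an element of $\mathcal I_S$ extremal at $z$.

**Lemma 4.3.** *Let $D_S<\infty$, $z\notin S$ and $S^+=S\cup\{z\}$. Let $\gamma$ be a cost of $z$ over $S$.*

*(i) $a_S\le D_S$. If $e(z)>D_S$, then $\delta_S(z)=D_S$.*

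*(ii) $D_{S^+}\le D_S+e(z)$ and $a_{S^+}\le a_S+e(z)$.*

*(iii) $T_{S^+}\le T_S+\gamma$. More generally, for every $z'$,*
$$a_{S^+}+\min\{\delta_{S^+}(z'),\ q(z'),\ a_S+R(z')\}\le a_S+\gamma+\delta_S(z').$$

*(iv) If $\gamma<\infty$, then $a_{S^+}\le D_S+(\gamma-e(z))^+$.*

*(v) $T_{S^+}\le\max\{T_S+R(z),\ 2a_S+2R(z)\}$.*

*(vi) Suppose that a function $G\in\mathcal I_S$ has the same finite valuation $\sigma$ at $z$ and $z'$, and that $\delta_S(z)\ne\delta_S(z')$. Then*
$$\delta_{S^+}(z')\le\sigma+\min\{\delta_S(z),\delta_S(z')\}-\delta_S(z)\le\sigma.$$

*Proof.* Assertion (i) follows from (12) and the Lipschitz property. For (ii), multiply the functions extremal at $z^*$ by $\ell_z$.

For the other assertions write $\Delta=\Delta_S(z)$, and let $K$ realize the cost $\gamma$. Let $P\in\mathcal J_S$ be extremal at $z^*$. Let $\hat P$ maximize $|\hat P(z)|$ on the unit ball of $\mathcal J_S$, and put $\theta=\operatorname{val}(\hat P(z)/\Delta)$. Every linear combination below has bounded coefficients and vanishes at $z$.

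Take $F\in\mathcal I_S$ extremal at $z'$ and evaluate $(\hat P(z)F-F(z)\hat P)/\Delta\in\mathcal I_{S^+}$ at $z'$. Since $\hat P-\partial\hat P(z^*)[y]_1\in\mathcal Q$, we have $\operatorname{val}\hat P(z')\ge\min\{q(z'),a_S+R(z')\}$. Therefore
$$\min\{\delta_{S^+}(z'),\ q(z'),\ a_S+R(z')\}\le\delta_S(z')+\theta. \tag{16}$$
For $z'=z^*$ this reads $D_{S^+}\le D_S+\theta$.

(iii) We may assume $\gamma<\infty$. Since $K\in\mathcal J_S$, we have $\theta\le\gamma$. Since $\partial K(z^*)=0$, the function $(K(z)P-P(z)K)/\hat P(z)\in\mathcal J_{S^+}$ gives $a_{S^+}\le a_S+\gamma-\theta$. Add this to (16).

(iv) Let $G=[y]_1F$ with $F\in\mathcal I_S$ extremal at $z^*$. Then $\operatorname{val}\partial G(z^*)=D_S$ and $\operatorname{val}(G(z)/\Delta)\ge e(z)$. The bound is given by
$$\frac{K(z)G-G(z)K}{\max\{|K(z)|,|G(z)|\}}\in\mathcal J_{S^+}.$$

(v) We may assume $R=R(z)<\infty$. Let $G$ be the product of an element of $\mathcal I_S$ extremal at $z$ and the unit linear form in $y$ that is largest at $z$. Then $G\in\mathcal J_S$, $\operatorname{val}(G(z)/\Delta)=R\ge\theta$ and $\operatorname{val}\partial G(z^*)\ge D_S$.

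If $\theta\le R+a_S-D_S$, then (16) and (ii) give $T_{S^+}\le D_S+\theta+a_S+e(z)\le2a_S+2R$. Otherwise apply $\partial$ at $z^*$ to $(G(z)P-P(z)G)/\hat P(z)$. The first term has valuation $a_S+R-\theta<D_S$, and the second has valuation at least $D_S$. Thus $a_{S^+}\le a_S+R-\theta$, and (16) gives $T_{S^+}\le T_S+R$.

(vi) Take $F\in\mathcal I_S$ extremal at whichever of $z,z'$ has the smaller $\delta_S$. Evaluate $(F(z)G-G(z)F)/\Delta$ at $z'$. The two terms have different valuations, and the smaller one is the stated bound. $\square$

The next lemma is the core of the lower bound.

**Lemma 4.4.** *Let $S_0$ be finite and $S_i=S_{i-1}\cup\{z_i\}$ with $z_i\notin S_{i-1}$, for $i=1,2,3$. Suppose that $\delta_{i-1}(z_i)$ is a cost of $z_i$ over $S_{i-1}$ for each $i$, and that*
$$D_0\le\varphi^{-1},\qquad D_1\le T_0\le1,\qquad D_2\le T_1\le\varphi,\qquad T_2\le\varphi^2 .$$
*Then $T_3\le\varphi^3$.*

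*Proof.* Roman numerals refer to Lemma 4.3. Put $\beta=\varphi^{-1}\approx0.618$, so that
$$\varphi=1+\beta,\qquad\varphi^2=2+\beta,\qquad\varphi^3=3+2\beta.$$
Write $e_i,R_i,q_i$ for the values at $z_i$. The number $\gamma_i=\min\{\delta_{i-1}(z_i),q_i\}$ is a cost of $z_i$ over $S_{i-1}$.

Suppose that $T_3>\varphi^3$. Then $T_3>T_2+\varphi$, so (ii) and (iii) give
$$\delta_2(z_3)>\varphi\ge D_2,\qquad q_3>\varphi>2\beta,\qquad e_3>\varphi/2>\beta. \tag{17}$$

*Step 1: an auxiliary function.* If $e_1\le\beta$, call a point $z$ *good* when $e(z)>\beta$. If $e_1>\beta$, call it good when $e(z)>\beta$ and $q(z)>2\beta$. The points $z^*$ and $z_3$ are good. By (ii) and (iii), adding a point that is not good to any set increases $T$ by at most $2\beta$.

We claim that some $G\in\mathcal I_1$ has the same valuation $\sigma\le2\beta$ at all good points. Let $F\in\mathcal I_0$ be extremal at $z^*$. It has valuation $D_0$ at all good points. If $e_1\le\beta$, take $G=F\ell_{z_1}$. If $e_1>\beta$, then $\delta_0(z_1)=D_0$ is a cost of $z_1$, realized by some $K$, and we take
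$$G=(K(z_1)F-F(z_1)K)/\Delta_0(z_1).$$
At good points its first term has a fixed valuation at most $2D_0\le 2\beta$. Its second term has valuation greater than $2\beta$ there, because $K\in\mathcal Q$. This proves the claim.

Put $\delta=\delta_1(z_2)$ and $\delta'=\delta_1(z_3)$. If $z_2$ is good and $\delta\ne\delta'$, then (vi) gives $\delta_2(z_3)\le2\beta$, contrary to (17). Hence
$$z_2\text{ good}\ \Longrightarrow\ \delta=\delta'. \tag{18}$$

*Step 2: if $\delta>D_1$, then $e_3\le e_2\le D_1$.* The inequality $e_2\le D_1$ follows from (i). Suppose that $e_3>e_2$.

If $e_3\le1$, apply (vi) to $S_2$, the points $z_3,z^*$ and the function $G\ell_{z_2}$. This gives
$$D_3\le\sigma+e_2+D_2-\delta_2(z_3)\le D_2+\beta.$$
Since $a_3\le a_2+1$, we get $T_3\le T_2+\varphi$, a contradiction.

If $e_3>1$, use $F\ell_{z_2}$ instead, with $F\in\mathcal I_1$ extremal at $z^*$. It has valuation $D_1+e_2\le2$ at both points. So $D_3\le2$ and $T_3\le4<\varphi^3$, again a contradiction.

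*Step 3: $\delta'\le D_1$.* Suppose that $\delta'>D_1$. If $z_2$ is not good, add $z_3$ before $z_2$. By (vi), $D_{S_1\cup\{z_3\}}\le2\beta$. Therefore $T_3\le4\beta+2\beta<\varphi^3$.

If $z_2$ is good, then $\delta=\delta'>D_1$ by (18), and Step 2 applies. From (vi) and (iv),
$$D_2\le\sigma+D_1-\delta,\qquad a_2\le D_1+\delta-e_2.$$
Hence $T_3\le T_2+2e_3\le\sigma+2D_1+e_2\le\varphi^3$. Both cases are contradictory.

*Step 4: the cost of $z_2$ exceeds one.* Apply (iii) to $S_1$, with $z=z_2$ and $z'=z_3$. By Step 3,
$$a_2+\min\{\gamma_3,\ a_1+R_3\}\le a_1+\gamma_2+D_1.$$
If the minimum is $\gamma_3$, then $T_3\le D_2+a_2+\gamma_3\le2T_1+\gamma_2$. Otherwise $a_2+R_3\le\gamma_2+1$, and we apply (v) to $z_3$. In all cases
$$T_3\le\max\{2T_1+\gamma_2,\ \varphi^2+\gamma_2,\ 2+2\gamma_2\}. \tag{19}$$
This forces $\gamma_2>1$, so $\delta>D_1\ge\delta'$. By (18), $z_2$ is not good. By Step 2, $R_2\ge e_2\ge e_3>\varphi/2>\beta$. A point with $e(z)>\beta$ can fail to be good only if $e_1>\beta$, so $e_1>\beta$.

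*Step 5: $T_1>3/2$.* Let $F\in\mathcal I_2$ be extremal at $z^*$, and let $\hat F\in\mathcal I_1$ be extremal at $z_3$. The function $F-(F(z_3)/\hat F(z_3))\hat F$ vanishes on $S_1\cup\{z_3\}$. At $z^*$ its first term has valuation $D_2$. Its second term has valuation at least $\delta_2(z_3)-\delta'+D_1>D_2$. Thus $D_{S_1\cup\{z_3\}}\le D_2\le T_1$. Adding $z_2$, which is not good, gives $T_3\le2T_1+2\beta$. Hence $T_1>3/2$.

*Step 6: conclusion.* Since $e_1,e_2>\beta$, we have $\delta_0(z_1)=\delta_0(z_2)=D_0$. Apply (iii) to $S_0$, with $z=z_1$ and $z'=z_2$:
$$a_1+\min\{\gamma_2,\ a_0+R_2\}\le a_0+2D_0 .$$
If the minimum were $a_0+R_2$, we would have $T_1\le1+2\beta-\varphi/2<3/2$, contrary to Step 5. So
$$T_1+\gamma_2\le D_1+T_0+D_0\le\varphi^2,$$
and Step 5 gives $\gamma_2<\beta+1/2$. All three terms in (19) are now at most $\varphi^3$. This is the final contradiction. $\square$

We now return to a single configuration.

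**Lemma 4.5.** *For each $p>\varphi$ there is a constant $C$, independent of the dimension, such that every $\Lambda$-chain satisfies $\log(1/A_k(z^*))\le C\Lambda p^k$ for all $k$.*

*Proof.* Let $t_k=\log(1/A_k(z^*))$ and $M_k=\max_{i\le k}\varphi^{k-i}t_i$. We claim that, for some $C_0$ depending only on $p$,
$$t_{k+1}\le p\max\{M_k,C_0\Lambda\}\qquad(k\ge3). \tag{20}$$
If not, choose a counterexample for each $C_0=j\in\mathbb N$, and use the scales $\Xi_j=\varphi^{-2}\max\{M_k,j\Lambda\}$. Then $\operatorname{val}e^{-\Lambda}=0$. Relabel $S_{k-3},\dots,S_{k+1}$ as $S_{-1},\dots,S_3$.

By the definition of $M_k$, we have $T_i\le\varphi^i$ for $-1\le i\le2$. By (13), $D_i\le T_{i-1}$. By (14), $\delta_{i-1}(z_i)$ is a cost. Lemma 4.4 gives $T_3\le\varphi^3$, whereas the failure of (20) gives $T_3\ge p\varphi^2$. This proves (20).

It follows that $M_{k+1}\le p\max\{M_k,C_0\Lambda\}$ for $k\geq3$. By (12) and (13), $t_0\le\log10$ and $t_k\le2t_{k-1}+2\Lambda+\log10$. So $M_0,\dots,M_3$ are at most an absolute constant times $\Lambda$, and the result follows by induction. $\square$

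### 4.4. Asymptotic result

**Theorem 4.6.** *Let $p>\varphi$ and $\mu\ge0$. There is $N$ such that the following holds whenever $u$ and $v$ each have more than $N$ components. For every countable family of methods there is a problem (1) on $\Omega$, with one equality constraint and analytic data, such that:*

*(i) $b$ has a unique minimizer $x^*$ among the minimizers of $V$, and Assumptions 1–3 hold at $x^*$;*

*(ii) the points generated by each method of the family satisfy*
$$\min_{j\le k}\|x_j-x^*\|\ge\exp(-p^k)\qquad\text{for infinitely many }k.$$

*In particular, no method of the family converges to $x^*$ with an R-order or Q-order greater than $p$.*

*Proof.* Fix $p_1\in(\varphi,p)$. By Lemmas 4.2 and 4.5, every round of any infinite succession satisfies
$$\log(1/\varepsilon^+)\le\log2+\Lambda+C\Lambda p_1^N\le C'N^2p_1^N\log(1/\varepsilon),$$
where $C'$ depends only on $p_1$. Choose $N$ so that $C'N^2p_1^N\le p^N/2$.

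List the methods so that each appears infinitely often. When the turn of a method comes, resume its run and answer its requests in rounds. Stop when $\varepsilon\ge\exp(-p^k)$, where $k$ is the number of evaluations it has made, after at least one round. The turn is finite: otherwise the displayed estimate would apply, and $p^{-k}\log(1/\varepsilon)$ would be at least halved in each round.

The limit function $h$ defines a problem through (9), and (i) was verified in Section 4.1. By Lemma 4.2, the simulated runs are the actual runs on this problem. Lemma 4.2(iii), applied to the round that follows each turn, gives (ii). $\square$

Three remarks clarify the scope of the theorem.

First, a countable family can contain one algorithm with all rational starting points and parameter values. So the bound cannot be avoided by starting closer to $x^*$.

Second, it does not help to return estimates $\hat x_i$, computed from $i$ evaluations, that are not themselves evaluated. Modify the method so that it also evaluates $\hat x_i$ whenever $i$ is a multiple of $l$. Then (ii) bounds the R-order of $\{\hat x_i\}$ by $p^{1+1/l}$, and $l$ is arbitrary.

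Third, evaluations of $c$ and of $W$ in (9) carry the same information. So the bound also holds for the simple bilevel problem of minimizing $b$ over $\operatorname{argmin}W$. It holds as well for the feasible problem with constraint $W=0$, whose gradient vanishes on the feasible set.

## 5. Conclusion

When the infeasible stationary points form a manifold, the estimate $\|x_k-x^*\|=\Theta(\rho_k)$ of [3] remains attainable under Assumptions 1–3 with one evaluation per iteration. However, the range of orders that can be guaranteed in all dimensions shrinks from $(1,2)$ to $(1,\varphi]$, and no change of deterministic algorithm can extend it. The cause is missing information. With third derivatives of $c$, Newton's method on the optimality conditions for minimizing $b$ subject to $V_v=0$ converges quadratically. The same lower bound shows that the quadratic rate of [4] for convex problems has no analogue, at one second-order evaluation per iteration, for general curved solution manifolds.

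Algorithm 1 is local and has been analysed only in exact arithmetic. We do not claim that its iterates become tangent to the trajectory, as those of [3] do. The optimal order remains open in a fixed small dimension, for randomized methods, and in the presence of active bounds.
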